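# Removing Extracted Groups: A Short Proof of the Σ-Extension Theorem for Nonnegative Similarities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Overlapping clusters can be extracted one at a time by treating them as evolutionarily stable strategies of a game and adding one pure strategy for each cluster found. A theorem of Torsello, Rota Bulò and Pelillo states that this removes the extracted clusters and preserves all the others. In this paper, we prove the theorem from the definitions, with a single chain of two inequalities. We assume nonnegative similarities, as is standard for dominant sets, and show that the statement is false without this assumption. Symmetry is not needed, and the removed strategies may be arbitrary Nash equilibria.

## 1 Introduction

A clustering method that deletes each group from the data as soon as it is found can only produce disjoint groups. Torsello, Rota Bulò and Pelillo [7] avoid this by keeping the data and enlarging the similarity matrix, an idea they also developed for the enumeration of cliques [4, 5]. Their method rests on Theorem 1 of [7], according to which the clusters that survive the enlargement are exactly those not yet extracted.

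For the proof, [7] refers to a technical report [8]. We have not been able to consult that report, or to locate another proof of the weighted statement, so we cannot offer a line-by-line comparison with earlier proofs.

In this paper, we give a proof, for any nonnegative matrix, that uses only the definitions and the linearity of expected payoffs. It needs no recursive weights, optimality conditions, dynamics or induction on the extracted groups. The point is that a cluster not yet extracted has *the same best replies* before and after the enlargement, so its stability never has to be verified again. The step that makes this work is the classical argument, going back to Bishop and Cannings [1] (see also [9, Ch. 2]), that an evolutionarily stable strategy has no other equilibrium among its best replies. It takes one sentence, which we include.

## 2 The dominant set framework

Let $V=\{1,\dots,n\}$ be the objects to be grouped and $A=(a_{ij})$ their matrix of similarities. In the framework of Pavan and Pelillo [3], $A$ is nonnegative and the clusters are its *dominant sets*. These were related in [6] to the evolutionarily stable strategies of the two-player game $\Phi$ with payoff matrix $A$. The theorem is stated in terms of this game, so we need only the following notions.

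A *mixed strategy* is a probability vector $\boldsymbol x$ on $V$, with *support* $\sigma(\boldsymbol x)=\{i: x_i>0\}$. The pure strategy $i$ is the unit vector $\boldsymbol e^i$. The payoff of $\boldsymbol y$ against $\boldsymbol x$ is $u(\boldsymbol y,\boldsymbol x)=\boldsymbol y'A\boldsymbol x$, and the mixed strategies maximizing $u(\cdot,\boldsymbol x)$ are the *best replies* to $\boldsymbol x$. A *Nash equilibrium* is a strategy that is a best reply to itself. An *evolutionarily stable strategy* (ESS) is a Nash equilibrium $\boldsymbol x$ such that

$$u(\boldsymbol x,\boldsymbol y)>u(\boldsymbol y,\boldsymbol y)\quad\text{for every best reply }\boldsymbol y\neq\boldsymbol x\text{ to }\boldsymbol x. \tag{1}$$

Since $u(\boldsymbol y,\boldsymbol x)=\sum_i y_i\,u(\boldsymbol e^i,\boldsymbol x)$, a mixed strategy is a best reply exactly when all pure strategies in its support are. Thus *whether $\boldsymbol y$ is a best reply to $\boldsymbol x$ depends only on $\sigma(\boldsymbol y)$*.

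## 3 Enumerating Dominant Sets

Let $\Sigma=(\boldsymbol z^1,\dots,\boldsymbol z^m)$ list the strategies already extracted. Put $C_r=\sigma(\boldsymbol z^r)$, and let $\boldsymbol b^r$ be the uniform distribution on $C_r$. Fix $\alpha>\beta=\max_{i,j}a_{ij}$. The *Σ-extension* $A^\Sigma$ of [7] keeps $A$ as its upper left block and adds the pure strategies $n+1,\dots,n+m$. For $j\in V$ and $r\ne s$, its new entries are

$$
a^\Sigma_{n+r,\,j}=\begin{cases}\frac1{|C_r|}\sum_{k\in C_r}a_{kj}&\text{if } j\in C_r,\\ 0&\text{if } j\notin C_r,\end{cases}
\qquad
a^\Sigma_{j,\,n+r}=\begin{cases}0&\text{if } j\in C_r,\\ \alpha&\text{if } j\notin C_r,\end{cases}
$$

$$
a^\Sigma_{n+r,\,n+r}=\beta,\qquad a^\Sigma_{n+r,\,n+s}=\gamma .
$$

The definition printed in [7] gives $\gamma=\alpha$, or $\gamma=0$ if its second case is meant for the original rows only. Our proof works for every $\gamma$.

Let $\Phi^\Sigma$ be the game with payoff matrix $A^\Sigma$, and let $\bar{\boldsymbol x}$ denote $\boldsymbol x$ padded with $m$ zeros. Padding preserves payoffs, so we write $u$ for the payoff in both games. Theorem 1 of [7] is the case of the following statement in which the similarity matrix is symmetric and $\Sigma$ consists of ESSs.

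**Theorem 1** *Let $\Phi$ be a game with nonnegative payoff matrix $A$, and let $\Sigma$ be a tuple of Nash equilibria of $\Phi$. A mixed strategy $\boldsymbol x$ of $\Phi$ is an ESS of $\Phi$ not in $\Sigma$ if and only if $\bar{\boldsymbol x}$ is an ESS of $\Phi^\Sigma$.*

*Proof.* If $\bar{\boldsymbol x}$ is an ESS of $\Phi^\Sigma$, then restricting the definition to padded strategies shows that $\boldsymbol x$ is an ESS of $\Phi$. So we may assume that $\boldsymbol x$ is an ESS of $\Phi$. For every $r$,

$$u(\boldsymbol e^{n+r},\bar{\boldsymbol x})=\sum_{j\in C_r}u(\boldsymbol b^r,\boldsymbol e^j)\,x_j\;\le\;u(\boldsymbol b^r,\boldsymbol x)\;\le\;u(\boldsymbol x,\boldsymbol x), \tag{2}$$

because $A$ is nonnegative and $\boldsymbol x$ is a Nash equilibrium. Hence $\bar{\boldsymbol x}$ is a Nash equilibrium of $\Phi^\Sigma$.

Suppose $\boldsymbol x\notin\Sigma$. No $\boldsymbol z^r$ is a best reply to $\boldsymbol x$, since (1) would give $u(\boldsymbol x,\boldsymbol z^r)>u(\boldsymbol z^r,\boldsymbol z^r)$, although $\boldsymbol z^r$ is a Nash equilibrium. Neither is $\boldsymbol b^r$, which has the same support. So the last inequality in (2) is strict for every $r$, and the best replies to $\bar{\boldsymbol x}$ are just the padded best replies to $\boldsymbol x$. These satisfy (1), so $\bar{\boldsymbol x}$ is an ESS.

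Suppose $\boldsymbol x=\boldsymbol z^r$. Then $\sigma(\boldsymbol x)=C_r=\sigma(\boldsymbol b^r)$, so both inequalities in (2) are equalities and $\boldsymbol e^{n+r}$ is a best reply to $\bar{\boldsymbol x}$. It violates (1), as $u(\bar{\boldsymbol x},\boldsymbol e^{n+r})=0\le\beta=u(\boldsymbol e^{n+r},\boldsymbol e^{n+r})$. So $\bar{\boldsymbol x}$ is not an ESS. ∎

## 4 Complementary Results

This section describes the scope of Theorem 1. None of it is needed for the proof above.

Our first observation concerns nonnegativity, which [7] inherits from the dominant set framework without repeating it in the theorem. It cannot be dropped, even for symmetric matrices with zero diagonal. Take

$$A=\begin{pmatrix}0&4&-4\\4&0&1\\-4&1&0\end{pmatrix},\qquad \boldsymbol z=(\tfrac12,\tfrac12,0)',\qquad \boldsymbol x=(0,\tfrac12,\tfrac12)'.$$

Here $A\boldsymbol z=(2,2,-\frac32)'$ and $A\boldsymbol x=(0,\frac12,\frac12)'$, so the best replies to either strategy are the mixtures $(t,1-t)$ on its own support. The left side of (1) minus the right side is $c(1-2t)^2/2$, with $c=4$ for $\boldsymbol z$ and $c=1$ for $\boldsymbol x$. Both are therefore ESSs. Yet for $\Sigma=(\boldsymbol z)$ we have $u(\boldsymbol e^4,\bar{\boldsymbol x})=1>\frac12=u(\boldsymbol x,\boldsymbol x)$, so $\bar{\boldsymbol x}$ is not even a Nash equilibrium. A signed matrix can still be handled by first adding a large constant to all its entries, which changes neither its Nash equilibria nor its ESSs.

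Our second observation is that, for nonnegative $A\ne0$, the extracted strategies are also unstable under the replicator dynamics $\dot y_i=y_i\,(u(\boldsymbol e^i,\boldsymbol y)-u(\boldsymbol y,\boldsymbol y))$. Against $\boldsymbol y=(1-t)\bar{\boldsymbol z}^r+t\boldsymbol e^{n+r}$, each element of $C_r$ earns $(1-t)u(\boldsymbol z^r,\boldsymbol z^r)$, and $n+r$ earns $\beta t$ more. The segment $0\le t\le1$ is therefore invariant, with $\dot t=\beta t^2(1-t)$. Trajectories starting arbitrarily close to $\bar{\boldsymbol z}^r$ thus converge to $\boldsymbol e^{n+r}$.

Finally, Theorem 1, like its original, concerns only strategies of the form $\bar{\boldsymbol x}$. For enumeration one also wants to know whether $\Phi^\Sigma$ has any other ESS. We call such an ESS *spurious*.

**Proposition 2** *In the setting of Theorem 1, let $A\neq0$ and $m\ge1$.*

*(a) If $\gamma=\alpha$, a spurious ESS exists exactly when $C_1\cup\dots\cup C_m=V$. It is then unique, and equals the uniform distribution $\boldsymbol w$ on the new strategies.*

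*(b) If $\gamma=0$, the spurious ESSs are exactly the $\boldsymbol e^{n+r}$ with $C_r=V$.*

*Proof.* Let $\boldsymbol y$ be a spurious ESS, so that $R=\{r:y_{n+r}>0\}$ is nonempty. For distinct $i,j\in\sigma(\boldsymbol y)$ and small $\varepsilon>0$, apply (1) to the best reply $\boldsymbol y+\varepsilon(\boldsymbol e^i-\boldsymbol e^j)$. Since $i$ and $j$ earn the same against $\boldsymbol y$, we obtain

$$a^\Sigma_{ii}+a^\Sigma_{jj}<a^\Sigma_{ij}+a^\Sigma_{ji}, \tag{3}$$

a familiar case of Haigh's condition [2]. For $i\in C_r$ and $j=n+r$, the left side is at least $\beta$ and the right side at most $\beta$. So $\boldsymbol y$ vanishes on $U=\bigcup_{r\in R}C_r$.

Put $\tau=\sum_s y_{n+s}$. For $r\in R$ we now have

$$u(\boldsymbol y,\boldsymbol y)=u(\boldsymbol e^{n+r},\boldsymbol y)=\beta y_{n+r}+\gamma(\tau-y_{n+r})<\alpha\tau .$$

An element of $V\setminus U$ would earn at least $\alpha\tau$ against $\boldsymbol y$, which is impossible. Hence $U=V$, and $\boldsymbol y$ uses new strategies only.

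(a) Each $n+s$ earns $\alpha-(\alpha-\beta)y_{n+s}$ against $\boldsymbol y$. So every positive $y_{n+r}$ equals $\min_s y_{n+s}$, and $\boldsymbol y=\boldsymbol w$. Conversely, suppose the $C_r$ cover $V$. Against $\boldsymbol w$, the new strategies earn $\alpha-(\alpha-\beta)/m$ and the original ones at most $\alpha-\alpha/m$. As $\beta>0$, the best replies to $\boldsymbol w$ are exactly the distributions $\boldsymbol p$ on the new strategies. For these, $u(\boldsymbol w,\boldsymbol p)-u(\boldsymbol p,\boldsymbol p)=(\alpha-\beta)\|\boldsymbol p-\boldsymbol w\|^2$, so $\boldsymbol w$ is an ESS.

(b) Two distinct new strategies violate (3), so $\boldsymbol y=\boldsymbol e^{n+r}$ with $C_r=U=V$. Conversely, if $C_r=V$, the only nonzero entry of column $n+r$ is its diagonal entry $\beta>0$. Then $\boldsymbol e^{n+r}$ is its own unique best reply, and hence an ESS. ∎

An ESS with support $V$ has every strategy as a best reply, so by (1) it is the only Nash equilibrium of $\Phi$. Consequently, when $\gamma=0$ and $\Sigma$ consists of ESSs, no spurious ESS appears while a cluster remains to be found.

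## 5 Conclusions

We have given a short, self-contained proof of the theorem of [7] for nonnegative similarities, whether symmetric or not. It rests on one fact: the strategy added for $\boldsymbol z^r$ is a best reply to an ESS $\boldsymbol x$ of the original game precisely when $\boldsymbol x=\boldsymbol z^r$. We also showed that nonnegativity cannot be omitted and, for nonzero nonnegative matrices, determined the spurious ESSs under both readings of the construction.

## References

[1] D. T. Bishop and C. Cannings. Models of animal conflict. *Adv. Appl. Probab.* 8:616–621, 1976.

[2] J. Haigh. Game theory and evolution. *Adv. Appl. Probab.* 7:8–11, 1975.

[3] M. Pavan and M. Pelillo. Dominant sets and pairwise clustering. *IEEE Trans. Pattern Anal. Machine Intell.* 29(1):167–172, 2007.

[4] S. Rota Bulò, A. Torsello, and M. Pelillo. A continuous-based approach for partial clique enumeration. In *Graph-Based Representations in Pattern Recognition*, 2007.

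[5] S. Rota Bulò, A. Torsello, and M. Pelillo. A game-theoretic approach to partial clique enumeration. *Image and Vision Computing* 27:911–922, 2009.

[6] A. Torsello, S. Rota Bulò, and M. Pelillo. Grouping with asymmetric affinities: A game-theoretic perspective. In *IEEE Conf. on CVPR*, Vol. 1, pp. 292–299, 2006.

[7] A. Torsello, S. Rota Bulò, and M. Pelillo. Beyond partitions: Allowing overlapping groups in pairwise clustering. In *Int. Conf. on Pattern Recognition*, 2008.

[8] A. Torsello, S. Rota Bulò, and M. Pelillo. A game-theoretic approach for enumerating dominant sets. Technical report CS-2008-2, Dipartimento di Informatica, Università Ca' Foscari, 2008.

[9] J. W. Weibull. *Evolutionary Game Theory*. MIT Press, 1995.
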